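# A Nearly Quadratic Lower Bound in the Condition Number for Deterministic Gradient Methods on Unconstrained Saddlepoint Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of locating the stationary point of a function whose gradient is bi-Lipschitz, with condition number $\kappa$. For an indefinite quadratic, $O(\kappa\log(1/\epsilon))$ gradient evaluations reduce the gradient by a factor $\epsilon$. For nonquadratic functions, the best known dimension-free bound is $O(\kappa^2\log(1/\epsilon))$. We show that this squaring of the condition number is unavoidable, up to one logarithm. For large $\kappa$ and sufficiently high dimension, every deterministic method using function values and gradients needs $\Omega((\kappa^2/\log\kappa)\log(1/\epsilon))$ evaluations in the worst case to reduce the distance to the saddlepoint by a factor $\epsilon\le1/2$, or the gradient by a factor $\epsilon\le\kappa^{-2}$. The bound also applies to the number of iterations of Oren's planar quasi-Newton algorithms, started with the identity matrix, even when exact line and plane searches are free. The hard functions have Lipschitz gradients but need not be twice differentiable everywhere.

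**Key Words.** Saddlepoint problems, lower complexity bounds, condition number, quasi-Newton methods, submodular functions.

## 1. Introduction

Oren (Ref. 1) extended Huang's family of quasi-Newton methods to indefinite problems by adding a planar iteration, building on work of Luenberger (Ref. 2) and Fletcher (Ref. 3). One of his reasons for treating indefiniteness directly was that the obvious alternative, minimizing the squared norm of the gradient, squares the condition number. He proved finite termination for quadratics and left the global behavior on other functions open. In this paper, we ask how much of the advantage over squaring any method can retain, in terms of gradient evaluations, once the objective is not quadratic.

Let $\mathscr F_n(\mu,L)$ be the class of differentiable functions on Euclidean space $E^n$ whose gradient $g=\nabla f$ satisfies

$$\mu\|w-w'\|\le\|g(w)-g(w')\|\le L\|w-w'\|,\qquad\text{for all }w,w', \tag{1}$$

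and let $\kappa=L/\mu$. Such a gradient is a homeomorphism of $E^n$, so there is exactly one stationary point $w^*$. Wherever the Hessian exists, its eigenvalues lie in $[-L,-\mu]\cup[\mu,L]$. We first recall the known results.

**Theorem 1.1.** Consider reducing $\|g\|$ by a factor $\epsilon$.

(a) For the quadratics in $\mathscr F_n(\mu,L)$, the minimum-residual method (Ref. 4) needs $O(\kappa\log(1/\epsilon))$ gradient evaluations. This order is optimal in high dimension (Ref. 5).

(b) For the whole class, the paired proximal descent method of Su, Zhang, and Zhao (Ref. 6) needs $O(\kappa^2\log(1/\epsilon))$ evaluations.

Part (b) is the case of equal curvature bounds in Ref. 6. Earlier rates for descent on $\|g\|^2$ also involve a Lipschitz constant of the Hessian (Ref. 7). Both approaches minimize a merit function satisfying the Polyak–Łojasiewicz inequality. Yue, Fang, and Lin (Ref. 8) showed that such minimization cannot be accelerated in general. Their result does not settle the present question, since these merit functions are special and a method need not use them at all. The best published lower bound that we know for the unconstrained problem is the one inherited from quadratics, which is linear in $\kappa$.

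Our main result closes this gap to a factor $\log\kappa$. A *deterministic method* is given $n,\mu,L$ and a starting point $w_0$. It evaluates $f$ and $g$ at $N$ points, each depending arbitrarily on the previous answers, and then returns a point $\hat w$.

**Theorem 1.2.** There are absolute constants $C$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $N\ge1$, and $n\ge5N+\kappa$. For every deterministic method making $N$ evaluations, there is an $f\in\mathscr F_n(\mu,L)$ whose stationary point $w^*\ne w_0$ is a saddlepoint and for which

$$\|\hat w-w^*\|\ge2^{-1/2}\exp\{-CN(\log\kappa)/\kappa^2\}\,\|w_0-w^*\|. \tag{2}$$

Thus, a dimension-free guarantee of relative error $\epsilon\le1/2$ requires $\Omega((\kappa^2/\log\kappa)\log(1/\epsilon))$ evaluations. By (1), reducing the gradient by a factor $\epsilon\le\kappa^{-2}$ reduces the error by a factor $\sqrt\epsilon$, so the same bound holds for that task.

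The proof uses the classical device of a function that discloses its variables one at a time (Refs. 9 and 10). Our function is a chain of stages. The solution decays by a constant factor only over about $\kappa$ stages, and each stage detains the method for about $\kappa/\log\kappa$ evaluations. Nonlinear couplings that are bilinear near the solution but invisible from undisclosed coordinates also appear in Ref. 11, for convex-concave problems. Our way of adding inequalities along the chain comes from the theory of dissipative systems (Ref. 12). The difficulty is to keep the two factors of $\kappa$ from multiplying in the condition number as well.

Sections 2 and 3 construct the two components of a stage, Section 4 combines them, and Section 5 proves Theorem 1.2. Section 6 recalls why the exponent 2 cannot be raised.

We write $a_+=\max(a,0)$, $a_-=\max(-a,0)$, and $x(S)=\sum_{i\in S}x_i$. When two points are being compared, $\Delta$ denotes the difference between the corresponding values of a quantity. The letters $c,C$ denote positive absolute constants, which may change from line to line.

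## 2. Delay Function

We first construct a function of $k$ variables that is increased by moving the variables in order. A variable that has started to move must keep moving, at a speed that decays like the inverse square root of its age. The total speed is then only $O(\sqrt{\log k})$.

Fix an integer $k\ge4$, and let

$$v=k^{-1/2}(1,\ldots,1)^T\in E^k,\qquad V=2\sqrt{1+\log k},\qquad h=1/(24k).$$

Let $\alpha(m)$ equal $1$ for $m\le1$, $m^{-1/2}$ for $1\le m\le k$, and $k^{-1/2}$ for $m\ge k$. Put $A(m)=\int_0^m\alpha$. For real $u$ and $S\subseteq\{1,\ldots,k\}$, define

$$\sigma(u,S)=\min_{T\subseteq S}\Big\{2\sqrt{|T|}+\sum_{i\in S\setminus T}\alpha(u-i)\Big\}, \tag{3}$$

$$\ell(u,S)=\sum_{i\in S}A(2k-i)-\int_u^{2k}\sigma(u',S)\,du'. \tag{4}$$

Every set function $\varphi$ with $\varphi(\emptyset)=0$ will be extended to vectors $p\ge0$ by

$$\varphi(p)=\int_0^\infty\varphi(\{i\mid p_i>a\})\,da.$$

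We use two classical facts (Refs. 13 and 14).

(i) If $\varphi$ is submodular, then so is $S\mapsto\min_{T\subseteq S}\{\varphi(T)+x(S\setminus T)\}$, for every vector $x$.

(ii) If $\varphi$ is submodular and $p\ge0$, then $\varphi(p)=\max\{p^Tx\mid x(S)\le\varphi(S)\text{ for all }S\}$. If $\varphi$ is also nondecreasing, the maximum is attained at some $x\ge0$.

By (i), $\sigma(u,\cdot)$ is submodular, and it is clearly nondecreasing in $S$. For $u\ge2k$, it equals $v(S)$. Hence, $-\ell(u,\cdot)$ is submodular for every $u$.

**Lemma 2.1.** Let $p\ge0$ and $\tau(u,p)=\ell(u,p)-u\sigma(u,p)$.

(a) The derivative $\partial\ell/\partial u=\sigma(u,p)$ is continuous and nonincreasing in $u$. It is constant for $u\le0$ and equals $v^Tp$ for $u\ge2k$. Moreover, $\sigma(u,p)\ge p_i\alpha(u-i)$ and $\ell(u,\{i\})=A(u-i)$.

(b) We have

$$|\tau(u,p)|\le3k\sigma(u,p),\qquad|\tau(u,p)-\tau(u',p)|\le2k|\sigma(u,p)-\sigma(u',p)|.$$

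As functions of $p$, $\sigma$ and $\tau$ have Lipschitz constants $V$ and $5kV$, respectively.

(c) Let $1\le J\le k$ and $u\le J+1$. Replacing $p_{J+1},\ldots,p_k$ by zero does not decrease $\ell(u,p)$.

**Proof.** Part (a) follows from (3), (4), and $\sigma(u,\{i\})=\alpha(u-i)$.

(b) Both $\sigma$ and $\tau$ are constant in $u$ on each side of $[0,2k]$, so we may restrict $u$ to that interval. There,

$$\tau(u,p)=\sum_iA(2k-i)p_i-\Big\{\int_u^{2k}\sigma(u',p)\,du'+u\sigma(u,p)\Big\}. \tag{5}$$

Since $0\le A(2k-i)\le3\sqrt k$, the sum lies between $0$ and $3kv^Tp\le3k\sigma(u,p)$. The term in braces lies between $0$ and $2k\sigma(u,p)$. This proves the first inequality. The second follows from $d\tau=-u\,d\sigma$ and the monotonicity of $\sigma$.

By (ii), $\sigma(u,\cdot)$ is a maximum of linear forms $p^Tx$ with $x\ge0$ and $x(S)\le2\sqrt{|S|}$. The $j$th largest entry of such an $x$ is at most $2/\sqrt j$, so $\|x\|\le V$. This gives the Lipschitz constant of $\sigma$. By (5), that of $\tau$ is at most $3k+2kV$.

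(c) Let $S'=S\cap\{1,\ldots,J\}$. It suffices to show that $\ell(u,S)\le\ell(u,S')$. The difference $\ell(u,S)-\ell(u,S')$ is nondecreasing in $u$, so we may take $u=J+1$.

If all elements of $T$ are at most $u'$, then

$$\sum_{i\in T}\alpha(u'-i)\le\alpha(0)+\cdots+\alpha(|T|-1)\le2\sqrt{|T|}.$$

By monotonicity in the set, $\sigma(u',S)\ge\sum_{i\in S,\,i\le u'}\alpha(u'-i)$. Integrating, we obtain

$$\ell(J+1,S)\le\sum_{i\in S'}A(J+1-i)\le\ell(J+1,S'),$$

where the last step uses $T=\emptyset$ in (3). □

We now introduce a scale $t>0$ by setting

$$\Lambda(\nu,t,p)=ht\,\ell(u,p),\qquad u=\nu/(ht), \tag{6}$$

and likewise for sets. This function extends continuously to $t=0$, where it equals $\nu v^Tp$ for $\nu\ge0$ and $\nu\sigma(0,p)$ for $\nu\le0$. As the perspective of a concave function, it is concave in $(\nu,t)$. For $t>0$,

$$\Lambda_\nu=\sigma(u,p),\qquad\Lambda_t=h\tau(u,p),\qquad|\Lambda_t|\le\Lambda_\nu/8. \tag{7}$$

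Define

$$\mathscr P(\nu,t)=\{x\mid x(S)\ge\Lambda(\nu,t,S)\text{ for all }S\},\qquad F(x,t)=\max\{\nu\mid x\in\mathscr P(\nu,t)\}.$$

By (ii), the minimum of $p^Tx$ over $\mathscr P(\nu,t)$ is $\Lambda(\nu,t,p)$ when $p\ge0$. For other $p$, the infimum is $-\infty$.

**Proposition 2.1.** (a) The function $F$ is continuous and positively homogeneous of degree one, and it has Lipschitz constant $1/8$ in $t$. Also, $F(sv,0)=s$ for $s\ge0$, and $F(x,0)\le0$ if some $x_i$ vanishes.

(b) For $\rho>0$, the function

$$\rho F(x+sv,t)-36k\|x\|^2-36s^2-t^2/4 \tag{8}$$

is concave in $(x,s,t)$ on the set $t\ge\rho/2$.

**Proof.** We have $F=\min_{S\ne\emptyset}F_S$, where $F_S(x,t)$ is the solution $\nu$ of $\Lambda(\nu,t,S)=x(S)$. Part (a) follows from (7) and the values of $\Lambda$ at $t=0$.

For (b), let $i$ be the least element of $S$. It has the smallest value of $\alpha(u-i)$ in $S$, so an exchange of elements in (3) gives

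$$\sigma(u,S)=\min\{2\sqrt{|S|},\ \alpha(u-i)+\sigma(u,S\setminus\{i\})\}.$$

The second expression is nonincreasing in $u$. Hence, there is a $u_S\in[-\infty,2k]$ such that $\ell(\cdot,S)$ is affine for $u<u_S$, while

$$\ell(u,S)=\ell(u,\{i\})+\ell(u,S\setminus\{i\}),\qquad\text{for }u\ge u_S. \tag{9}$$

Suppose that $F=F_S$ at a point with $t>0$, and let $u=F/(ht)$. If $u<u_S$, then $F_S$ is linear near that point. Otherwise, (9) shows that the constraint for $\{i\}$ is also tight, so $F=F_{\{i\}}$ there. Now,

$$F_{\{i\}}(x,t)=ht\{i+A^{-1}(x_i/(ht))\}.$$

The function $A^{-1}$ is continuously differentiable. Its second derivative is $1/2$ on $(1,2\sqrt k-1)$ and zero outside that interval. For $t\ge\rho/2$, the second differential of $\rho F_{\{i\}}(x+sv,t)$ is therefore at most

$$h^{-1}\big(|dx_i|+|ds|/\sqrt k+2h\sqrt k\,|dt|\big)^2\le72k\,dx_i^2+72\,ds^2+dt^2/2.$$

In both cases, (8) is touched from above, near the given point, by a concave function. A continuous function with this property at every point is concave. □

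Call $(\nu,t,p,X,\rho)$ a *contact* if

$$p\ge0,\qquad X\in\mathscr P(\nu,t),\qquad p^TX=\Lambda(\nu,t,p),$$

and either $t>0$ and $(\Lambda_\nu,\Lambda_t)=(\rho,\rho-t)$, or $p=0$ and $\rho=t=0$. For a contact, put

$$\pi=v^Tp,\qquad\tilde\nu=\min(\nu,t/12).$$

Lemma 2.1(a) and (7) give

$$7\rho/8\le t\le9\rho/8,\qquad0\le\pi\le\rho,\qquad\pi=\rho\ \text{ if }\nu\ge t/12. \tag{10}$$

**Proposition 2.2.** For any two contacts, let $U=2V\|\Delta p\|(|\Delta\tilde\nu|+|\Delta t|)$. Then,

$$|\Delta t|\le2|\Delta\rho|+V\|\Delta p\|, \tag{11}$$

$$\Delta\rho\,\Delta\nu+(\Delta\rho-\Delta t)\Delta t\le\Delta\pi\,\Delta\nu+U, \tag{12}$$

$$\Delta p^T\Delta X\le\Delta\pi\,\Delta\nu+U. \tag{13}$$

**Proof.** Each contact satisfies $\rho=\sigma(u,p)$ and $\rho-t=h\tau(u,p)$, where $u$ is arbitrary if $t=0$. Changing first $u$ and then $p$, and using Lemma 2.1(b), we get

$$|\Delta\rho-\Delta t|\le2hk(|\Delta\rho|+V\|\Delta p\|)+5hkV\|\Delta p\|,$$

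which implies (11).

Let the contacts carry the superscripts 1 and 2, and put $\Xi(\nu,t)=\Lambda(\nu,t,p^1)-\Lambda(\nu,t,p^2)$. At each contact, $(\rho,\rho-t)$ is a supergradient of $\Lambda$ in $(\nu,t)$, and $X$ is a supergradient in $p$. Adding the supergradient inequalities in pairs bounds the left sides of (12) and (13) by

$$\Xi(\nu^1,t^1)-\Xi(\nu^2,t^2).$$

The function $\Xi(\nu,t)-\nu\Delta\pi$ is unchanged when $\nu$ is replaced by $\min(\nu,t/12)$, because $\nu\ge t/12$ means $u\ge2k$. By Lemma 2.1(b), both of its partial derivatives have modulus at most $2V\|\Delta p\|$. This proves (12) and (13). □

## 3. Planar Coupling

The second component couples two scalar variables, and the coupling can be switched off by a parameter $\rho$. For $z=(y,b)$, write

$$\xi=y+b,\qquad\eta=b-y,\qquad e=(1,1).$$

Define a piecewise quadratic function $Q$ on six sectors of the plane, listed clockwise in Table 1.

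Table 1. Definition of $Q$.

| Sector | Bounding rays | $Q$ | Hessian eigenvalues |
|---|---|---|---|
| I | $(-1,1),\ (1,1)$ | $\xi^2/2$ | $2,\ 0$ |
| II | $(1,1),\ (1,-1)$ | $\xi^2/2-15\eta^2$ | $2,\ -60$ |
| III | $(1,-1),\ (-1,-4)$ | $\xi^2-15\eta^2$ | $4,\ -60$ |
| IV | $(-1,-4),\ (-1,0)$ | $50y^2-10b^2$ | $100,\ -20$ |
| V | $(-1,0),\ (-26,25)$ | $50y^2-52b^2$ | $100,\ -104$ |
| VI | $(-26,25),\ (-1,1)$ | $1300\xi^2$ | $5200,\ 0$ |

Consecutive formulas differ by multiples of the squares of $\eta$, $\xi$, $4y-b$, $b$, $25y+26b$, and $\xi$, respectively. Each of these forms vanishes on the common ray, so $Q$ is continuously differentiable. Put

$$\psi(z)=\nabla Q(z)-\xi e,\qquad G(z)=\nabla Q(z)-z=(b,y)+\psi(z).$$

**Lemma 3.1.** There is a constant $c_0>0$ such that, for any two points of the plane,

$$\|\Delta G\|^2-\|\Delta z\|^2\ge\tfrac5{11}(e^T\Delta\psi)^2+c_0\{\|\Delta\psi\|^2+(\Delta(\xi_-))^2\}. \tag{14}$$

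**Proof.** Suppose first that both points lie in one sector. Let $m_1,m_2$ be the listed eigenvalues, with orthonormal eigenvectors $e_1,e_2$, and let $\Delta z=a_1e_1+a_2e_2$. Then,

$$\|\Delta G\|^2-\|\Delta z\|^2=\sum m_i(m_i-2)a_i^2,\qquad e^T\Delta\psi=\sum(e^Te_i)(m_i-2)a_i.$$

All terms of the first sum are nonnegative. In sectors I, II, III, and VI, $e_1$ is parallel to $e$. In sectors IV and V, the $e_i$ are the coordinate vectors. By the Cauchy–Schwarz inequality, $(e^T\Delta\psi)^2$ is at most the first sum multiplied by

$$\sum_{e^Te_i\ne0}(e^Te_i)^2(1-2/m_i)\le2.08<11/5.$$

A fixed positive fraction of the first sum is thus left over to bound the term in braces in (14). In sector I, that term vanishes. In sector II, it depends only on $a_2$, and in sector VI only on $a_1$. In the remaining sectors, the first sum is positive definite. Hence, (14) holds within each sector.

The images under $G$ of the six rays, beginning with $(-1,1)$, are spanned by

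$$(1,-1),\ (1,1),\ (-61,61),\ (-99,84),\ (-99,0),\ (-2574,-2625).$$

They go once around the origin counterclockwise, in steps of less than half a turn. Thus, $G$ is a piecewise linear homeomorphism of the plane. Inequality (14) says that the map

$$G(z)\mapsto\big(z,\ \sqrt{5/11}\,e^T\psi,\ \sqrt{c_0}\,\psi,\ \sqrt{c_0}\,\xi_-\big)$$

is nonexpansive. We have shown this on each image sector, and the general case follows by subdividing a segment. □

For $\rho\ge0$, define

$$R(z,\rho)=Q(z-\rho e)-\tfrac12\|z\|^2-20\rho\xi+3\rho^2. \tag{15}$$

From now on, $\psi$ stands for $\psi(z-\rho e)$, and we write $\xi'=\xi-2\rho$ and $\omega=(\xi')_-$. Differentiating, we obtain

$$\lambda=\nabla_zR=(b,y)+\psi-22\rho e,\qquad\nu_0=-\partial R/\partial\rho=e^T\psi+22\xi'+34\rho. \tag{16}$$

**Proposition 3.1.** (a) On each quadratic piece, $\partial^2R/\partial\rho^2\ge2$.

(b) We have $\nu_0\ge34\rho-C\omega$.

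(c) If $b=0$ and $\nu_0\le4\rho$, then $\partial R/\partial b=0$.

(d) For any two pairs $(z,\rho)$,

$$\|\Delta\lambda\|^2-\|\Delta z\|^2\ge-2\Delta\rho\,\Delta\nu_0+68(\Delta\rho)^2+c_0\{\|\Delta\psi\|^2+(\Delta\omega)^2\}. \tag{17}$$

**Proof.** (a) The smallest value of $e^T(\nabla^2Q)e$ is $-4$, attained in sector V.

(b) The Lipschitz function $e^T\psi$ vanishes when $\xi'\ge0$, so $|e^T\psi|\le C\omega$.

(c) Here, $z-\rho e=(y-\rho,-\rho)$. If $y-\rho>-\rho/4$, this point lies in sector II or III, and $\xi'>-5\rho/4$. Then,

$$\nu_0=2\min(\xi',0)+22\xi'+34\rho>4\rho,$$

contrary to the assumption. Hence, the point lies in sector IV, where $\partial R/\partial b=20\rho-20\rho=0$.

(d) With $G$ evaluated at $z-\rho e$, expanding (16) gives

$$\|\Delta\lambda\|^2-\|\Delta z\|^2+2\Delta\rho\,\Delta\nu_0=\|\Delta G\|^2-\|\Delta(z-\rho e)\|^2-40\Delta\rho\,e^T\Delta\psi+948(\Delta\rho)^2.$$

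Now apply (14) and the inequality $\frac5{11}a^2-40a\Delta\rho\ge-880(\Delta\rho)^2$. □

## 4. Construction of a Stage

A stage has the $k+4$ variables $z=(y,b)$, $\bar z=(\bar y,\bar b)$, and $x\in E^k$. Put

$$\bar\xi=\bar y+\bar b,\qquad\bar\omega=\bar\xi_-,\qquad\zeta=22\bar\xi,\qquad\beta=144,\qquad K=144k.$$

For $\rho\ge0$, let $r=(\zeta-\rho/\beta)_+$, and define

$$\bar R(\bar z,\rho)=\bar y\bar b+\tfrac12\bar\omega^2-\tfrac12\beta r^2, \tag{18}$$

$$\Omega(\rho,\zeta,x)=\max_{x'\in E^k,\ s,t\ge0}\Big\{\rho[F(x'+sv,t)-s+t]-\tfrac12t^2+\beta(\zeta s-\tfrac12s^2)-\tfrac12K\|x'-x\|^2\Big\}. \tag{19}$$

The maximum exists because $F$ grows at most linearly. The stage function is

$$\Phi(z,\bar z,x)=\min_{\rho\ge0}\{R(z,\rho)+\bar R(\bar z,\rho)+\Omega(\rho,\zeta,x)\}-\tfrac12\delta\|x\|^2. \tag{20}$$

Here, $\delta=\delta_0/V^2$, and $\delta_0\in(0,1]$ is an absolute constant to be fixed in Proposition 4.3.

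The design has two purposes. Until all of $x$ has been disclosed, $F$ keeps $\nu_0$ small, so Proposition 3.1(c) hides $b$. When $\bar\xi$ is positive, the translation $sv$ removes this restriction without moving $x$. The second feature keeps the delay from spoiling the conditioning of a long chain.

**Proposition 4.1.** The function $\Phi(z,\bar z,\hat x/\sqrt k)$ is positively homogeneous of degree two. Its gradient in $(z,\bar z,\hat x)$ has an absolute Lipschitz constant. For every $(z,\bar z,x)$, there is a contact $(\nu,t,p,X,\rho)$, with $\rho$ the minimizer in (20), such that the numbers

$$s=(\zeta-(\rho-\pi)/\beta)_+,\qquad d=s-r \tag{21}$$

satisfy

$$X=x+sv+p/K,\qquad\nu=\nu_0+d-t. \tag{22}$$

The partial gradients of $\Phi$ in $z$, $\bar z$, $x$ are, respectively,

$$\lambda,\qquad\bar\lambda=(\bar b,\bar y)+\phi e,\qquad P=p-\delta x, \tag{23}$$

where $\phi=22\beta d-\bar\omega$.

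**Proof.** Homogeneity is clear. Let $\Phi_0$ be the minimum in (20). As in the regularization of Lasry and Lions (Ref. 15), we show that $\Phi_0$ is both semiconvex and semiconcave.

The function $\Omega+K\|x\|^2/2$ is a maximum of affine functions of $(\rho,\zeta,x)$. The function $R+\bar R$ is continuously differentiable and has finitely many quadratic pieces, none depending on $k$. On each piece, its second derivative in $\rho$ is at least 1. Therefore, the expression minimized in (20) is strongly convex in $\rho$. It becomes jointly convex on adding $C(\|z\|^2+\|\bar z\|^2+k\|x\|^2)$, and the same addition makes $\Phi_0$ convex.

Now fix $\rho>0$. By Proposition 2.1(a), the maximum in (19) may be restricted to $7\rho/8\le t\le9\rho/8$. Subtract $72k\|x\|^2+144\zeta^2$ from the maximand. The result is the sum of the function (8), evaluated at $x'$, a linear function, and

$$-36k\|x'-2x\|^2-36(s-2\zeta)^2-t^2/4.$$

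Consequently, the maximizer is unique, and $\Omega-72k\|x\|^2-144\zeta^2$ is concave in $(\zeta,x)$. Both conclusions also hold for $\rho=0$, where the maximizer is $(x',s,t)=(x,\zeta_+,0)$. Taking the minimum over $\rho$ shows that $\Phi_0-C(\|z\|^2+\|\bar z\|^2+k\|x\|^2)$ is concave. The two bounds together give the Lipschitz gradient.

Let $\rho,x',s,t$ be the optimizers. Put $p=K(x'-x)$ and $X=x'+sv$, and define $\nu$ by (22), with $d=s-r$. Danskin's theorem gives (23). It also shows that the right derivative in $\rho$ of the expression minimized in (20) is

$$-\nu_0+r+F(X,t)-s+t=F(X,t)-\nu. \tag{24}$$

If $\rho=0$, this derivative is nonnegative, so $X\in\mathscr P(\nu,0)$. Since $p=0$, $t=0$, and $s=\zeta_+$, all the assertions follow.

If $\rho>0$, then (24) vanishes. Hence, $X$ is the projection of $x+sv$ on $\mathscr P(\nu,t)$, and $(\nu,s,t)$ maximizes

$$\rho(\nu-s+t)-\tfrac12t^2+\beta(\zeta s-\tfrac12s^2)-\tfrac12K\operatorname{dist}^2(x+sv,\mathscr P(\nu,t)).$$

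By convex duality,

$$\tfrac12K\operatorname{dist}^2(x+sv,\mathscr P(\nu,t))=\max_{p'\ge0}\{\Lambda(\nu,t,p')-p'^T(x+sv)-\|p'\|^2/(2K)\}. \tag{25}$$

The unique maximizer is $p$, and $p^TX=\Lambda(\nu,t,p)$. Applying Danskin's theorem to (25), the optimality conditions in $\nu,t,s$ become $\Lambda_\nu=\rho$, $\Lambda_t=\rho-t$, and (21). □

**Proposition 4.2.** (a) Suppose that $b=\bar y=\bar b=0$ and $x_J=\cdots=x_k=0$, where $1\le J\le k$. Then, the derivatives of $\Phi$ in $b,\bar y,\bar b,x_{J+1},\ldots,x_k$ vanish.

(b) If $z=\bar z=(0,b)$ and $x=av$, with $a,b\ge0$, then $\lambda=\bar\lambda=(b,0)$ and $P=-\delta av$.

**Proof.** (a) Since $\zeta=0$ and $0\le\pi\le\rho$, we have $s=r=0$. Hence, $\bar\lambda=0$.

If $\rho=0$, then $p=0$ and $\nu_0=\nu\le F(x,0)\le0$. Proposition 3.1(c) finishes this case.

Let $\rho>0$ and $u=\nu/(ht)$. Since $x_J=0$, we have $p_J=KX_J\ge KhtA(u-J)$. Thus,

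$$\rho=\sigma(u,p)\ge p_J\alpha(u-J)\ge6tA(u-J)\alpha(u-J).$$

For $m\ge1$, we have $A(m)\alpha(m)\ge1$. Since $6t>\rho$, it follows that $u\le J+1$.

By Lemma 2.1(c), the maximizer $p$ in (25) then satisfies $p_{J+1}=\cdots=p_k=0$. Also, $u\le2k$ gives $\nu\le t/12$, so $\nu_0=\nu+t\le4\rho$. Proposition 3.1(c) applies again.

(b) At $\rho=0$, we have $\nu_0=r=s=22b$, and the derivative (24) equals $a\ge0$. By convexity, $\rho=0$ is the minimizer. The result follows from (16) and (23), since $z$ lies in sector I. □

In the chain, each stage will also contain the term $-b\bar y$. The derivatives of $\Phi-b\bar y$ in $b$ and $\bar y$ are $\lambda_2-\bar y$ and $\bar\lambda_1-b$. For two points, put

$$W=|\Delta(\lambda_2-\bar y)|+|\Delta(\bar\lambda_1-b)|,$$

$$\mathscr D=\|\Delta\lambda\|^2+\|\Delta\bar\lambda\|^2-\|\Delta z\|^2-\|\Delta\bar z\|^2.$$

The next estimate is the basis of the lower bound in (1). The four coefficients in $\mathscr D$ have modulus exactly one, which will allow us to add the estimate over any number of stages.

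**Proposition 4.3.** If $\delta_0$ is a sufficiently small absolute constant, then, for any two points,

$$\mathscr D\ge c\{\|\Delta x\|^2/V^2+\|\Delta(z-\bar z)\|^2\}-C\{W^2+V^2\|\Delta P\|^2\}. \tag{26}$$

**Proof.** Until $\delta_0$ is fixed, all constants are independent of it. Let

$$B=|\Delta\rho|+\|\Delta\psi\|+|\Delta\omega|+|\Delta\bar\omega|+|\Delta d|,\qquad\Theta=B+W+V\|\Delta p\|.$$

Call a quantity *controlled* if its difference between the two points has modulus at most $C\Theta$.

*Step 1. The quantities $\tilde\nu$, $\nu-s$, and $\nu-r$ are controlled.* From (16) and (23),

$$y-\bar y=(\lambda_2-\bar y)-\psi_2+22\rho,\qquad b-\bar b=\phi-(\bar\lambda_1-b).$$

Therefore,

$$\|\Delta(z-\bar z)\|\le C(B+W). \tag{27}$$

The quantity $\pi$ is controlled because $\|v\|=1$, and $t$ is controlled by (11). By (16), (22), and (27), so are $\nu-22\xi'$ and $\nu-\zeta$.

Introduce

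$$q=((\rho-\pi)/\beta-\zeta)_+,\qquad\chi=(t/12-\nu)_+,$$

so that

$$s=q+\zeta-(\rho-\pi)/\beta,\qquad\tilde\nu=t/12-\chi. \tag{28}$$

Since $d\ge0$, Proposition 3.1(b), (10), and (22) give $\chi\le C\omega$ at each point.

If $\omega>0$ at both points, then $\Delta\xi'=-\Delta\omega$. In this case, $\nu$ and $\zeta$ are controlled, and hence so are $q$ and $\chi$.

Otherwise, $\omega=0$ at one point. There, $\chi=0$, and $\pi=\rho$ by (10). At both points, we then have

$$0\le\chi\le C|\Delta\omega|,\qquad|q-22\bar\omega|\le(\rho-\pi)/\beta\le|\Delta(\rho-\pi)|/\beta.$$

Again, $q$ and $\chi$ are controlled. The claim follows from (28) and $\nu-r=\nu-s+d$.

*Step 2. A lower bound for $\mathscr D$.* By (21), $0\le\beta d\le\pi$. Moreover, $d=0$ when $q>0$, and $\beta d=\pi$ when $r>0$. Consequently,

$$\Delta d\,\Delta q\le0,\qquad\Delta(\pi-\beta d)\,\Delta r\le0.$$

Since $\zeta=d+r-q+(\rho-\pi)/\beta$, it follows that

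$$\beta\,\Delta d\,\Delta\zeta\ge\beta(\Delta d)^2+\Delta\pi\,\Delta r+\Delta d(\Delta\rho-\Delta\pi). \tag{29}$$

By (23) and the inequality $-\Delta\bar\omega\,\Delta\bar\xi\ge(\Delta\bar\omega)^2$,

$$\tfrac12\{\|\Delta\bar\lambda\|^2-\|\Delta\bar z\|^2\}=\Delta\phi\,\Delta\bar\xi+(\Delta\phi)^2\ge(\Delta\bar\omega)^2+\beta\,\Delta d\,\Delta\zeta. \tag{30}$$

By (22) and (12),

$$-\Delta\rho\,\Delta\nu_0\ge\Delta\rho\,\Delta d-(\Delta t)^2-\Delta\pi\,\Delta\nu-U. \tag{31}$$

Combining (17) with (29) through (31), we obtain

$$\begin{aligned}\tfrac12\mathscr D\ge{}&34(\Delta\rho)^2+\tfrac12c_0\{\|\Delta\psi\|^2+(\Delta\omega)^2\}+(\Delta\bar\omega)^2+\beta(\Delta d)^2\\&+2\Delta\rho\,\Delta d-(\Delta t)^2-\Delta\pi\{\Delta d+\Delta(\nu-r)\}-U.\end{aligned}$$

Here, $2\Delta\rho\,\Delta d\ge-(\Delta\rho)^2-(\Delta d)^2$, and (11) gives $(\Delta t)^2\le8(\Delta\rho)^2+2V^2\|\Delta p\|^2$. Step 1 bounds the last two terms. Hence,

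$$\mathscr D\ge cB^2-CV\|\Delta p\|\Theta. \tag{32}$$

*Step 3. Elimination of $p$.* By (13), (22), and Step 1,

$$\Delta p^T\Delta x\le\Delta\pi\,\Delta(\nu-s)+U\le CV\|\Delta p\|\Theta.$$

Substituting $\delta\Delta x=\Delta p-\Delta P$ gives

$$V\|\Delta p\|\le V\|\Delta P\|+C\delta_0\Theta.$$

For small $\delta_0$, the term $V\|\Delta p\|$ in $\Theta$ can be absorbed, and so

$$V\|\Delta p\|\le2V\|\Delta P\|+C\delta_0(B+W). \tag{33}$$

Insert (33) into (32), and fix $\delta_0$ small enough. The arithmetic-geometric mean inequality yields

$$\mathscr D\ge cB^2-C\{W^2+V^2\|\Delta P\|^2\}. \tag{34}$$

Finally, (33) and $\delta\Delta x=\Delta p-\Delta P$ give

$$\|\Delta x\|/V\le C(B+W+V\|\Delta P\|).$$

Together with (27) and (34), this proves (26). □

## 5. Lower Bound for a Chain of Stages

Let $M=kV^2$ and $\gamma=1-1/M$. For $m\ge1$, let $w$ collect the variables $(z_j,\bar z_j,\hat x_j)$, $j=1,\ldots,m$, and define

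$$f_{k,m}(w)=\sum_{j=1}^m\{\Phi(z_j,\bar z_j,\hat x_j/\sqrt k)-b_j\bar y_j\}-\gamma\sum_{j=1}^{m-1}\bar b_jy_{j+1}-y_1. \tag{35}$$

We also define a nested sequence of coordinate subspaces, beginning with $\mathscr S_0=\{0\}$. For $1\le j\le m$ and $1\le J\le k$, let $\mathscr S_{(j-1)k+J}$ be spanned by the coordinates of the first $j-1$ stages, the coordinate $y_j$, and the first $J-1$ coordinates of $\hat x_j$. For $l>mk$, let $\mathscr S_l$ be the whole space.

**Theorem 5.1.** The gradient $g$ of $f_{k,m}$ has the following properties.

(a) With constants independent of $k$ and $m$,

$$(c/M)\|\Delta w\|\le\|\Delta g\|\le C\|\Delta w\|.$$

(b) For every $l\ge0$, $g(\mathscr S_l)\subseteq\mathscr S_{l+1}$.

(c) The stationary point $w^*$ has $b_j=\bar b_j=\gamma^{j-1}$ and all other coordinates zero. It is not a local minimum.

(d) If $N\ge1$ and $m=2\lceil N/k\rceil$, then every $w\in\mathscr S_N$ satisfies

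$$\|w-w^*\|\ge2^{-1/2}\exp\{-2N/(kM)\}\,\|w^*\|. \tag{36}$$

**Proof.** (a) The upper bound follows from Proposition 4.1, since different stages have disjoint variables.

For the lower bound, let $Z$ collect all the $z_j,\bar z_j$, and let $g_Z$ be the corresponding part of $g$. The vector collecting all the $\Delta\lambda_j,\Delta\bar\lambda_j$ equals $\Delta g_Z+T\Delta Z$. The matrix $T$ interchanges $b_j$ with $\bar y_j$. It interchanges $\bar b_j$ with $y_{j+1}$, multiplying both by $\gamma$, and it annihilates $y_1$ and $\bar b_m$. Therefore,

$$\sum_j\mathscr D_j\le\|\Delta g\|^2+2\|\Delta g\|\|\Delta w\|-(1-\gamma^2)\sum_j\{(\Delta y_j)^2+(\Delta\bar b_j)^2\}.$$

We compare this with the sum of the inequalities (26), noting that

$$\sum_jW_j^2\le2\|\Delta g\|^2,\qquad\sum_j\|\Delta P_j\|^2\le k\|\Delta g\|^2,\qquad\|\Delta x_j\|^2/V^2=\|\Delta\hat x_j\|^2/M.$$

Also, $1-\gamma^2\ge1/M$, and

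$$\|\Delta z_j\|^2+\|\Delta\bar z_j\|^2\le3\{(\Delta y_j)^2+(\Delta\bar b_j)^2+\|\Delta(z_j-\bar z_j)\|^2\}.$$

It follows that

$$(c/M)\|\Delta w\|^2\le CM\|\Delta g\|^2+2\|\Delta g\|\|\Delta w\|.$$

Hence, $\|\Delta w\|\le CM\|\Delta g\|$.

(b) By homogeneity, $\nabla\Phi(0)=0$, so $g(0)\in\mathscr S_1$. Let $w\in\mathscr S_{(j-1)k+J}$. Proposition 4.2(a) applies to stage $j$, and all later stages are at the origin. Since $b_j=\bar y_j=\bar b_j=0$, the bilinear terms in (35) contribute nothing beyond $y_j$. Thus, the only new coordinate of $g(w)$ that can be nonzero is the $J$th coordinate of $\hat x_j$.

(c) Proposition 4.2(b) gives $g(w^*)=0$. It also shows that $f_{k,m}$ decreases strictly when $\hat x_1$ is moved from zero in the direction $v$.

(d) Put $j_0=\lceil N/k\rceil$. On $\mathscr S_N$, we have $b_j=\bar b_j=0$ for $j\ge j_0$. Hence,

$$\|w-w^*\|^2\ge2\sum_{j=j_0}^{2j_0}\gamma^{2(j-1)}\ge\tfrac12\gamma^{2(j_0-1)}\|w^*\|^2.$$

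Now use $j_0-1\le N/k$ and $\gamma\ge\exp(-2/M)$. □

**Proof of Theorem 1.2.** By translation, assume that $w_0=0$. Take $k=\lfloor\kappa/(C_1\log\kappa)\rfloor$, where $C_1$ is a large absolute constant, and take $m=2\lceil N/k\rceil$. For large $\kappa$, we have $k\ge4$ and

$$kM\ge c\kappa^2/\log\kappa. \tag{37}$$

By Theorem 5.1(a), some positive multiple $\tilde f$ of $f_{k,m}$ satisfies (1). It has $n'=m(k+4)\le4N+4k$ variables. Thus, $n\ge n'+N+1$ for large $\kappa$.

For an $n\times n'$ matrix $O$ with orthonormal columns, let

$$f(w)=\tilde f(O^Tw)+\tfrac12L\|w-OO^Tw\|^2. \tag{38}$$

This function belongs to $\mathscr F_n(\mu,L)$, and its stationary point is $Ow^*$. By Theorem 5.1(c) and the second term of (38), that point is neither a local minimum nor a local maximum.

We choose $O$ by the resisting-oracle argument (Refs. 9 and 10). When the method presents its $l$th point $w^l$, choose the columns corresponding to the coordinates in $\mathscr S_l$ but not in $\mathscr S_{l-1}$. Take them orthogonal to $w^1,\ldots,w^l$ and to all earlier columns. After the method returns $\hat w$, choose the remaining columns orthogonal to all $N+1$ points and to the earlier columns. The dimension permits these choices.

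We then have $O^Tw^l\in\mathscr S_{l-1}$. By Theorem 5.1(b), the value and gradient of (38) at $w^l$ involve only the columns already chosen at that time. The answers can therefore be supplied as the method runs, and they agree with the final function.

Finally, $O^T\hat w\in\mathscr S_N$, and $\|\hat w-Ow^*\|\ge\|O^T\hat w-w^*\|$. Inequality (2) follows from (36) and (37). □

Theorem 1.2 counts the evaluations made during searches. For planar algorithms, the bound survives when the searches are free.

**Corollary 5.1.** Let $\tilde f$ be the function in the preceding proof, with $N=2i$. Apply Algorithm 5.1 of Ref. 1 to $\tilde f$, starting at the origin with $H_0=I$, with any parameter choices and with exact line and plane searches. If its first $i$ iterations, regular or planar, are well defined, then the resulting point satisfies (2).

**Proof.** We show by induction that, after $j$ iterations, the current point lies in $\mathscr S_{2j}$ and the range of $H-I$ lies in $\mathscr S_{2j+1}$. This holds for $j=0$.

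If it holds for $j$, then the gradient, the search direction, and the trial point lie in $\mathscr S_{2j+1}$. The trial gradient difference and its image under $H$ lie in $\mathscr S_{2j+2}$. Hence, so does the whole line or plane searched. The new gradient, and every vector entering the update of $H$, lies in $\mathscr S_{2j+3}$. This completes the induction, and (36) applies. □

## 6. Relationship to the Upper Bound

For completeness, we recall why the exponent 2 is attainable under (1). The argument uses a difference of envelopes, which is the idea of the paired merit function of Ref. 6. This short version loses a logarithm relative to Theorem 1.1(b), and we claim no novelty for it.

Scale so that $L=1$, and let

$$D(w)=\max_{a\in E^n}\{f(w+a)-f(w-a)-2\|a\|^2\}.$$

The maximizer $a=a(w)$ is the fixed point of

$$a\mapsto\{g(w+a)+g(w-a)\}/4,$$

which is a contraction with ratio $1/2$. Hence, $a(w)$ is nonexpansive, and $\|a\|\le\|g(w)\|\le3\|a\|$. The maximand vanishes at the origin and has curvature between $-6$ and $-2$, so

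$$\|a\|^2\le D(w)\le3\|a\|^2.$$

The gradient $\nabla D=g(w+a)-g(w-a)$ has Lipschitz constant 4, and (1) gives

$$\|\nabla D\|^2\ge4\mu^2\|a\|^2\ge\tfrac43\mu^2D.$$

Starting from zero, $\lceil\log_2(2\kappa)\rceil$ contraction steps determine $\nabla D$ with relative error at most $1/2$. A descent step with stepsize $1/18$ along this approximation multiplies $D$ by at most $1-\mu^2/54$. Thus, for $\kappa\ge2$ and $\epsilon\le1/2$, the gradient is reduced by a factor $\epsilon$ in $O(\kappa^2\log\kappa\,\log(1/\epsilon))$ evaluations.

## 7. Conclusions

On indefinite quadratics, a number of evaluations linear in the condition number is sufficient. We have shown that this does not extend to functions with bi-Lipschitz gradients. For deterministic methods in unrestricted dimension, the exponent of the condition number is exactly 2. No choice of updates, searches, or descent function can improve on the bound of Ref. 6 by more than a factor of order $\log\kappa$.

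Several questions remain. The logarithm in our bound is the quantity $V^2$ of Section 2, and we do not know whether it can be removed. We have not treated randomized methods or methods that evaluate Hessians. Our functions need not be twice differentiable everywhere, and the theorem does not exclude better bounds that depend on a Lipschitz constant of the Hessian or on the dimension.
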